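\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A Direct Proof of the Non-Asymptotic Second Law of Entanglement Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde proved that, under local operations and classical communication, the
one-shot distillable entanglement at infidelity $\varepsilon_2$ exceeds the
one-shot entanglement cost at infidelity $\varepsilon_1$ by at most
$-\log_2(1-\varepsilon')$, provided that
$\varepsilon'=(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2<1$. In this paper,
I derive that theorem from the definitions, with the same constant and the same
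range of errors. The proof consists of one Cauchy--Schwarz inequality and one
Euclidean triangle inequality. It needs no auxiliary entanglement measure, no
twirling, and no data-processing or metric property of the fidelity.
\end{abstract}

\section{Introduction}

Two distant parties who are limited to local operations and classical
communication (LOCC) cannot create entanglement, but they can convert it from
one form to another. Two quantities measure how well a state $\rho_{AB}$ can be
exchanged for Bell pairs \cite{BDSW96,HHT01}. The distillable entanglement
counts the pairs that can be obtained from the state, and the entanglement cost
counts the pairs that must be spent to prepare it.

For many copies and vanishing error, the first quantity is at most the second,
so that a cycle of preparation and distillation yields no profit
\cite{BDSW96,Wat18}. For a single copy and nonzero errors \cite{BD10,BD11}, a
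profit is possible. Wilde \cite{W21} bounded it in terms of the two errors
alone, and interpreted the bound as a non-asymptotic second law. His proof uses
an upper bound on distillable entanglement by the $\varepsilon$-Rains relative
entropy \cite{FWTD19}, and evaluates that quantity on a maximally entangled
state by twirling. It combines the errors by means of the data-processing and
triangle inequalities for the sine distance \cite{GLN05,R06}.

Takagi, Regula, and Wilde \cite{TRW22} extended the law to general resource
theories. Their Theorem~1, based on the min- and max-relative entropies, has a
correction of order $\sqrt{\varepsilon}$ when both errors equal a small
$\varepsilon$. It therefore does not contain Wilde's bound, whose correction is
of order $\varepsilon$. Their improved bound for states again evaluates
smoothed resource measures by a form of twirling.

The shortest earlier route that I know of is to keep track of the errors in the
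textbook proof of the asymptotic law \cite[Ch.~6]{Wat18}. It rests on four
lemmas: (i) LOCC does not increase the Schmidt number \cite{TH00}; (ii) a state
of Schmidt number at most $d$ has fidelity at most $d/m$ with a maximally
entangled state of rank $m$ \cite{TH00}; (iii) channels do not increase the
sine distance; (iv) the sine distance obeys the triangle inequality. Other
monotones, such as the negativity or the robustness, can replace the Schmidt
number, each with its own versions of (i) and (ii).

In this paper, I prove Wilde's theorem (Theorem~\ref{thm:main}) without any of
these lemmas. In place of (i) and (ii), I take the trace of the completeness
relation for the Kraus operators of the whole cycle, so that no measure of
entanglement has to be followed through the protocol. In place of (iii) and
(iv), I project one matrix orthogonally onto another. The two estimates that
result are known as statements; the contribution is the direct proof. The Kraus
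calculation is closest to one of Rains \cite{R97}, and the two matrices are
those of Uhlmann \cite{Uhl76}. Section~\ref{sec:discussion} describes these
debts.

After the definitions in Section~\ref{sec:defs}, Section~\ref{sec:main} gives
the complete proof. It ends with a remark, not needed for the theorem, that
obtains the best possible correction term by changing one inequality.
Sections~\ref{sec:asymptotic} and~\ref{sec:trace} recover the asymptotic law
and the trace-distance law of \cite{W21}.

\section{Definitions}
\label{sec:defs}

All systems are finite dimensional. The maximally entangled state on
$\mathbb{C}^d\otimes\mathbb{C}^d$ is
$\Phi^d\coloneqq|\Phi^d\rangle\!\langle\Phi^d|$, where
\begin{equation}
|\Phi^d\rangle\coloneqq\frac{1}{\sqrt d}\sum_{j=1}^{d}|j\rangle\otimes|j\rangle .
\end{equation}

An LOCC channel is a finite composition of rounds. In each round, one party
applies a local instrument, and the other applies a local channel that depends
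on the outcome. A round has Kraus operators of product form, and this form is
preserved under composition. Every LOCC channel can thus be written as
\begin{equation}
\mathcal{L}(X)=\sum_k(P_k\otimes Q_k)X(P_k\otimes Q_k)^\dagger,
\label{eq:kraus}
\end{equation}
where trace preservation means that
\begin{equation}
\sum_k P_k^\dagger P_k\otimes Q_k^\dagger Q_k=I .
\label{eq:complete}
\end{equation}
The adjoint $\mathcal{L}^\dagger$ of a channel, defined by
$\Tr[\mathcal{L}^\dagger(Y)X]=\Tr[Y\mathcal{L}(X)]$, is positive and maps $I$
to $I$.

Write $\|X\|_1\coloneqq\Tr\sqrt{X^\dagger X}$ for the trace norm and
$\|X\|_2\coloneqq\sqrt{\Tr[X^\dagger X]}$ for the Euclidean norm of the entries
of $X$. The fidelity of two states is
$F(\omega,\tau)\coloneqq\|\sqrt\omega\sqrt\tau\|_1^2$, which equals
$\Tr[\omega\tau]$ when $\tau$ is pure.

For $\varepsilon\in[0,1]$, the one-shot distillable entanglement \cite{BD10}
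and the one-shot entanglement cost \cite{BD11} of $\rho=\rho_{AB}$ are
\begin{align}
E_D^\varepsilon(\rho)&\coloneqq\sup_{m,\mathcal{D}}
\{\log_2m:F(\mathcal{D}(\rho),\Phi^m)\geq1-\varepsilon\},\label{eq:ED}\\
E_C^\varepsilon(\rho)&\coloneqq\inf_{d,\mathcal{C}}
\{\log_2d:F(\mathcal{C}(\Phi^d),\rho)\geq1-\varepsilon\},\label{eq:EC}
\end{align}
where $m,d$ range over positive integers and $\mathcal{D},\mathcal{C}$ over
LOCC channels.

\section{The second law in the non-asymptotic regime}
\label{sec:main}

The statement to be proved is Theorem~1 of \cite{W21}:

\begin{theorem}[Wilde]
\label{thm:main}
Suppose that $\varepsilon_1,\varepsilon_2\in[0,1]$ satisfy
$\varepsilon'\coloneqq(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2<1$. Then,
for every bipartite state $\rho$,
\begin{equation}
E_D^{\varepsilon_2}(\rho)\leq E_C^{\varepsilon_1}(\rho)
+\log_2\!\left(\frac{1}{1-\varepsilon'}\right).
\label{eq:main}
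\end{equation}
\end{theorem}

\begin{remark}
The proof estimates a single number, the probability that the output of a cycle
$\Phi^d\to\rho\to\Phi^m$ fails the test for being $\Phi^m$. This probability is
at least $1-d/m$ because the cycle is LOCC, and it is at most $\varepsilon'$
because both stages are accurate.
\end{remark}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $(d,\mathcal{C})$ be feasible in \eqref{eq:EC} with error $\varepsilon_1$,
and let $(m,\mathcal{D})$ be feasible in \eqref{eq:ED} with error
$\varepsilon_2$. Set
\begin{equation}
\omega\coloneqq\mathcal{C}(\Phi^d),\qquad
N\coloneqq\mathcal{D}^\dagger(I-\Phi^m).
\label{eq:setup}
\end{equation}
Then $0\leq N\leq I$ and $\Tr[N\rho]\leq\varepsilon_2$.
Proposition~\ref{prop:kraus} below, applied to $\mathcal{D}\circ\mathcal{C}$,
gives
\begin{equation}
\Tr[N\omega]\geq1-d/m .
\label{eq:lower}
\end{equation}

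For the upper bound, let $f\coloneqq\|\sqrt\omega\sqrt\rho\|_1$. By the polar
decomposition, there is a unitary $U$ with $\Tr[\sqrt\omega\sqrt\rho\,U]=f$.
Since $\|\sqrt\omega\|_2=\|\sqrt\rho\,U\|_2=1$, the matrix
$\Delta\coloneqq\sqrt\omega-f\sqrt\rho\,U$ satisfies
\begin{equation}
\|\Delta\|_2^2=1-2f^2+f^2=1-f^2\leq\varepsilon_1 ,
\label{eq:pythagoras}
\end{equation}
and in particular $f\leq1$. The triangle inequality for $\|\cdot\|_2$, together
with $N\leq I$, now gives
\begin{align}
\sqrt{\Tr[N\omega]}
&=\bigl\|\sqrt N\Delta+f\sqrt N\sqrt\rho\,U\bigr\|_2\nonumber\\
&\leq\|\Delta\|_2+f\sqrt{\Tr[N\rho]}
\leq\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}.
\label{eq:upper}
\end{align}

By \eqref{eq:lower} and \eqref{eq:upper}, $1-d/m\leq\varepsilon'$, that is,
$m\leq d/(1-\varepsilon')$. Taking logarithms, the supremum over
$(m,\mathcal{D})$, and the infimum over $(d,\mathcal{C})$ proves
\eqref{eq:main}.
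\end{IEEEproof}

\medskip

It remains to justify \eqref{eq:lower}.

\medskip

\begin{proposition}
\label{prop:kraus}
Every channel $\mathcal{L}$ of the form \eqref{eq:kraus} from
$\mathbb{C}^d\otimes\mathbb{C}^d$ to $\mathbb{C}^m\otimes\mathbb{C}^m$
satisfies $\Tr[\Phi^m\mathcal{L}(\Phi^d)]\leq d/m$.
\end{proposition}

\begin{IEEEproof}
For $m\times d$ matrices $P$ and $Q$, we have
$\langle\Phi^m|P\otimes Q|\Phi^d\rangle=(dm)^{-1/2}\sum_{i,j}P_{ij}Q_{ij}$. By
the Cauchy--Schwarz inequality,
\begin{align}
dm\,\Tr[\Phi^m\mathcal{L}(\Phi^d)]
&=\sum_k\Bigl|\sum_{i,j}(P_k)_{ij}(Q_k)_{ij}\Bigr|^2\nonumber\\
&\leq\sum_k\Tr[P_k^\dagger P_k]\Tr[Q_k^\dagger Q_k]=d^2 .
\label{eq:cs}
\end{align}
The last equality is the trace of \eqref{eq:complete}.
\end{IEEEproof}

\medskip

The proof of Theorem~\ref{thm:main} is now complete.

\medskip

\begin{remark}[The optimal correction]
\label{rem:sharp}
Under the weaker assumption $\varepsilon_1+\varepsilon_2<1$, inequality
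\eqref{eq:main} holds with $\varepsilon'$ replaced by
\begin{equation}
\varepsilon''\coloneqq\left(\sqrt{\varepsilon_1(1-\varepsilon_2)}
+\sqrt{\varepsilon_2(1-\varepsilon_1)}\right)^2\leq\varepsilon'.
\end{equation}
To see this, write $\varepsilon_i=\sin^2\theta_i$,
$\Tr[N\omega]=\sin^2\alpha$, and $\Tr[N\rho]=\sin^2\beta$, with all angles in
$[0,\pi/2]$. Then $\beta\leq\theta_2$, $\theta_1+\theta_2<\pi/2$, and
$\varepsilon''=\sin^2(\theta_1+\theta_2)$. In place of \eqref{eq:upper}, apply
Cauchy--Schwarz to each of the two terms in
\begin{align}
f&=\Tr[\sqrt\omega N\sqrt\rho\,U]+\Tr[\sqrt\omega(I-N)\sqrt\rho\,U]\nonumber\\
&\leq\sin\alpha\sin\beta+\cos\alpha\cos\beta=\cos(\alpha-\beta).
\label{eq:angles}
\end{align}
Since $f\geq\cos\theta_1$, it follows that $\alpha\leq\theta_1+\theta_2$, and
\eqref{eq:lower} yields $d/m\geq\cos^2\alpha\geq1-\varepsilon''$.

No smaller correction holds for all states in all dimensions. Indeed, take
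integers with $1-\varepsilon''\leq d/m\leq1$, and regard $\mathbb{C}^d$ as the
span of the first $d$ basis vectors of $\mathbb{C}^m$. The real unit vectors
$|\Phi^d\rangle$ and $|\Phi^m\rangle$ have inner product $\sqrt{d/m}$, so the
angle between them is at most $\theta_1+\theta_2$. The arc joining them
therefore contains a pure state $\psi$ within angle $\theta_1$ of the first and
within angle $\theta_2$ of the second. The local embeddings and the identity
channel show that $E_C^{\varepsilon_1}(\psi)\leq\log_2d$ and
$E_D^{\varepsilon_2}(\psi)\geq\log_2m$. Finally, $d/m$ can be taken arbitrarily
close to $1-\varepsilon''$.
\end{remark}

\section{The second law in the asymptotic regime}
\label{sec:asymptotic}

The asymptotic distillable entanglement and entanglement cost are
\begin{align}
E_D(\rho)&\coloneqq\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}
\frac1nE_D^\varepsilon(\rho^{\otimes n}),\\
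E_C(\rho)&\coloneqq\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}
\frac1nE_C^\varepsilon(\rho^{\otimes n}).
\end{align}
As in \cite{W21}, the familiar inequality between them follows from the
one-shot law.

\begin{corollary}
Every bipartite state $\rho$ satisfies $E_D(\rho)\leq E_C(\rho)$.
\end{corollary}

\begin{IEEEproof}
For $\varepsilon_1=\varepsilon_2=1/8$, Theorem~\ref{thm:main} reads
$E_D^{1/8}(\rho^{\otimes n})\leq E_C^{1/8}(\rho^{\otimes n})+1$. Divide by $n$.
The lower limit of the left side is at least $E_D(\rho)$, and the upper limit
of the right side is at most $E_C(\rho)$.
\end{IEEEproof}

\section{The second law for normalized trace distance error}
\label{sec:trace}

Define $E_D^{\varepsilon,T}$ and $E_C^{\varepsilon,T}$ by replacing each
condition $F(\sigma,\tau)\geq1-\varepsilon$ in \eqref{eq:ED} and \eqref{eq:EC}
with $\frac12\|\sigma-\tau\|_1\leq\varepsilon$. The same method proves
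Theorem~2 of \cite{W21}:

\begin{theorem}[Wilde]
Suppose that $\varepsilon_1,\varepsilon_2\geq0$ and
$\varepsilon_1+\varepsilon_2<1$. Then, for every bipartite state $\rho$,
\begin{equation}
E_D^{\varepsilon_2,T}(\rho)\leq E_C^{\varepsilon_1,T}(\rho)
+\log_2\!\left(\frac{1}{1-\varepsilon_1-\varepsilon_2}\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For states $\sigma,\tau$ and $0\leq M\leq I$, the number $\Tr[M(\sigma-\tau)]$
is at most the trace of the positive part of $\sigma-\tau$, which is
$\frac12\|\sigma-\tau\|_1$. Take feasible pairs $(d,\mathcal{C})$ and
$(m,\mathcal{D})$, and define $\omega$ and $N$ by \eqref{eq:setup}. The bound
\eqref{eq:lower} does not depend on the error criterion, and
$(I-\Phi^m)\Phi^m=0$. Hence
\begin{align}
1-d/m&\leq\Tr[N(\omega-\rho)]\nonumber\\
&\qquad+\Tr[(I-\Phi^m)(\mathcal{D}(\rho)-\Phi^m)]\nonumber\\
&\leq\varepsilon_1+\varepsilon_2 .
\end{align}
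Rearrange and optimize over the two pairs as before.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

Each step above has a precedent. The statement of Proposition~\ref{prop:kraus}
follows from \cite{TH00}. The first equality in \eqref{eq:cs} is essentially
Eqs.~(15)--(17) of Rains \cite{R97}, who combines it with the completeness
relation in an argument about weight enumerators. For $d=1$, \eqref{eq:cs} is
the usual Cauchy--Schwarz proof that a separable state has fidelity at most
$1/m$ with $\Phi^m$. An argument by monotones needs at least that fact, and
then further lemmas to pass from $d=1$ to general $d$. The observation used
here is that the same calculation, with matrices in place of vectors, already
covers every $d$. Equivalently, it can be applied to the Choi state of the
cycle, which is separable \cite{CDKL01}.

The matrices $\sqrt\omega$ and $\sqrt\rho\,U$ are Uhlmann's optimal
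purifications \cite{Uhl76}, although only their inner product is used. The
estimate behind \eqref{eq:upper} says that the square root of an outcome
probability changes by at most the sine distance. This is a known tool in
one-shot coding, which I recall from work of Anshu, Jain, and Warsi
\cite{AJW19}. The splitting in \eqref{eq:angles} is the argument of Fuchs and
Caves \cite{FC95} for a two-outcome measurement. The constant $\varepsilon''$
is also not new. It is the one given by the triangle inequality for the angular
distance \cite{T16}, and its equal-error case appears in the proof of
Corollary~1 of \cite{W21}; see also the improved bound for states in
\cite{TRW22}.

The only feature of LOCC that enters the proof is \eqref{eq:kraus}. The results
therefore remain true if all channels of that form, the separable channels, are
allowed in \eqref{eq:ED} and \eqref{eq:EC}. The calculation \eqref{eq:cs} does
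not apply to larger classes of operations, such as those treated in
\cite{TRW22}. On the other hand, \eqref{eq:pythagoras} and \eqref{eq:upper}
hold for arbitrary channels and any pure target state. In another resource
theory of states with pure reference states, Proposition~\ref{prop:kraus} is
thus the only step that has to be replaced.

\end{document}
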